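\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tri}{tri}

\title{The Exact Training Threshold of\\ Underparameterized Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random matrix theories of quantum neural networks (QNNs) predict that training fails when there are too few parameters, but they do not say what loss training can then attain. We determine this loss for Haar-random QNNs over the reals, complex numbers, and quaternions. The result covers every ratio $\gamma\in(0,1)$ of parameters to real Hilbert space dimension and every limiting spectrum of the objective. The threshold is the value of an explicit deterministic control problem. A Hessian descent algorithm attains it, and no algorithm that is Lipschitz in the input state does better, although the network can approximate the ground state. For state preparation and for local Hamiltonians, the optimal approximation ratio is
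$\sin^2\bigl(\arcsin\sqrt{\gamma}+\sqrt{\gamma(1-\gamma)}\bigr)$.
The proof rests on a tangent law for the Hessian spectrum that holds simultaneously at all points of the landscape.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

For several classical random optimization problems, the best performance of stable algorithms is now known exactly. In spherical spin glasses, Hessian descent reaches an explicit energy \citep{subag} that no Lipschitz algorithm improves upon \citep{hs}. Analogous thresholds have recently been found for projection pursuit \citep{hss} and for random polynomial equations \citep{ms23,ms26}. All of these results concern Gaussian disorder.

Much less is known for \emph{quantum neural networks} (QNNs). Here the loss is
\begin{equation}
\ell(\theta)=\psi_0^\dagger U(\theta)^\dagger O\,U(\theta)\psi_0,
\end{equation}
where $\psi_0$ is an input state, $O$ is a Hermitian objective observable, and $U(\theta)$ is a product of $p$ noncommuting rotations. There is a theory of training when $p$ is large enough \citep{you,larocca}. For smaller $p$, the main tool has been the Kac--Rice formula, applied to Wishart approximations of the loss \citep{a22,ak,michalek}. \citet{a25} unified these approximations over the real, complex, and quaternionic Jordan algebras. That work proposed that the \emph{degrees of freedom} $\Tr(O)^2/\Tr(O^2)$ set the number of parameters needed for training.

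It also raised two questions. Is the loss at which local minima appear a barrier for algorithms other than gradient descent? And what happens when the spectrum of $O$ is not concentrated, as for the Gaussian unitary ensemble (GUE)? Both are parts of one question: \emph{given $p$ and $O$, how low a loss can training reach?} An expected count of local minima cannot settle this, since it neither supplies an algorithm nor rules one out.

\subsection{Contributions}

We answer the question for Haar-random QNNs and stable algorithms. Let $\gamma<1$ be the ratio of $p$ to the real dimension of the Hilbert space. We define a number $\ALG(\gamma,O)$ and prove that, asymptotically:
\begin{enumerate}
\item a stable algorithm running in time polynomial in $p$ reaches loss $\ALG$;
\item no stable algorithm goes below $\ALG$, whatever its running time;
\item the global minimum of the loss is the ground energy of $O$, for every $\gamma>0$.
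\end{enumerate}
The gap between $\ALG$ and the ground energy is therefore entirely algorithmic. To our knowledge, this is the first exact threshold of this kind for QNNs; Table~\ref{tab} compares it with earlier work.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.25\linewidth}|p{0.3\linewidth}|p{0.34\linewidth}}
\textbf{Setting}&\textbf{Reference}&\textbf{What is determined}\\\hline
Overparameterized QNNs&\citet{you}&Sufficient $p$ for convergence\\
Wishart models of QNNs&\citet{a22,ak,a25}&Expected density of local minima for concentrated spectra\\
Gaussian landscapes&\citet{hs,hss,ms26}&Optimal loss of Lipschitz algorithms\\
Haar-random QNNs&This work&Optimal loss of Lipschitz algorithms for every $\gamma$ and every spectrum
\end{tabular}
\caption{\textbf{Closest earlier results.}}\label{tab}
\end{table}

For concentrated spectra, the best attainable fraction of the way from the mean energy to the ground energy is
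\begin{equation}\label{eq:F}
F(\gamma)=\sin^2\Bigl(\arcsin\sqrt\gamma+\sqrt{\gamma(1-\gamma)}\Bigr).
\end{equation}
For general spectra, we show that the overparameterization transition is set by the limiting fraction of eigenvalues above the ground energy. This can exceed the fraction given by the degrees of freedom. For projector objectives, $\ALG$ is exactly the loss at which the bulk of the Hessian spectrum becomes positive.

Our algorithm adapts the Hessian descent of \citet{subag} and steers it by extremal aiming \citep{ks}. The hardness proof is a continuous-time relative of the branching overlap gap argument of \citet{hs}. Its new ingredient is that randomness in the input can be generated by a few extra gates, which are statistically identical to the trained ones. The Hessian law extends the free tangent law that \citet{el} found for sums of free commutators and anticommutators.

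\section{Preliminaries}

\subsection{Quantum Neural Networks}

Let $\F$ be $\R$, $\mathbb C$, or $\mathbb H$. Correspondingly let $\beta=1,2,4$ and $G=\mathrm{SO}(N),\mathrm{SU}(N),\mathrm{Sp}(N)$. These are the three simple sectors of \citet{a25}. Put $n=\beta N$, and let $N\to\infty$ with $p/n\to\gamma\in(0,1)$.

Fix generators $A_j$ in the Lie algebra of $G$, with $\Tr(A_j^\dagger A_j)=N$ and uniformly bounded operator norms. Pauli rotations are the standard example. The network is
\begin{equation}
\psi(\theta)=U(\theta)\psi_0,\qquad U(\theta)=e^{\theta_pB_p}\cdots e^{\theta_1B_1},\qquad B_j=g_jA_jg_j^{-1}.
\end{equation}
The \emph{gates} $g_j$ are independent and Haar distributed on $G$, and $\psi_0$ is an independent uniform unit vector. This is equivalent to interleaving the rotations $e^{\theta_jA_j}$ with fixed Haar-random layers. Parameters range over $\Theta=[-N,N]^p$.

The observables $O=O_N$ are deterministic and uniformly bounded. We assume that their empirical spectral measures converge to a measure $\mu$ and that their spectra converge in Hausdorff distance. Both always hold along a subsequence. We write $o_{\min}$ for the limiting ground energy, and $\bar o$ and $s_O$ for the mean and standard deviation of $\mu$.

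\subsection{Stable Algorithms}

\begin{definition}[Stable algorithm]
An algorithm is a measurable map from the gates, the input $\psi_0$, and an independent seed to $\Theta$. It may depend on $O$. It is \emph{$L$-stable} if, with probability $1-o(1)$ over the gates and the seed, it is $L$-Lipschitz in $\psi_0$ in the Euclidean norms. It is \emph{stable} if $L=O(1)$.
\end{definition}

The dependence on the gates is unrestricted, so arbitrary preprocessing of the circuit is allowed. Gradient descent from an independent initialization, run for any fixed number of steps of bounded size, is stable (see Appendix~\ref{app:lemmas}).

\section{Control-Theoretic Descriptions of Quantum Neural Networks}\label{sec:control}

Call $O$ \emph{finite-level} if $O=\sum_{a=1}^m o_a\Pi_a$, where $m$ and the $o_a$ are fixed, the $\Pi_a$ are nonzero orthogonal projectors summing to $I$, and $\operatorname{rank}(\Pi_a)/N\to\mu_a\ge0$. We describe the network by its \emph{populations} $q_a(\theta)=\|\Pi_a\psi(\theta)\|^2$, which form a point of the probability simplex. The loss is $o\cdot q$.

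For weights $w\in\R^m$, set
\begin{equation}\label{eq:Psigma}
H_w(\theta)=\tfrac12\nabla^2\bigl(w\cdot q(\theta)\bigr),\qquad P_a=w_a-w\cdot q,\qquad \sigma=\Bigl(\sum_aq_aP_a^2\Bigr)^{1/2}.
\end{equation}
For any $P\in\R^m$ and $\sigma>0$, put $\alpha_a=\arctan(P_a/\sigma)$ and $\alpha_{\min}=\min_{\mu_a>0}\alpha_a$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(P,\sigma)=\sigma\max_{0<b<\alpha_{\min}+\pi/2}\Bigl[\sum_{a:\,\mu_a>0}\mu_a\tan(\alpha_a-b)-\frac\gamma b\Bigr],
\end{equation}
extended continuously to $\sigma=0$. Write $\lambda(q,w)=\Lambda(P,\sigma)$ with $(P,\sigma)$ as in Eq.~\eqref{eq:Psigma}. This will be the lower edge of the bulk spectrum of $H_w$.

\begin{definition}[Training threshold]
A Lipschitz path $q(t)$ in the simplex is \emph{admissible} if, for almost every $t$,
\begin{equation}\label{eq:adm}
w\cdot\dot q(t)\ge\lambda(q(t),w)\qquad\text{for all }w\in\R^m.
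\end{equation}
Let $\cR_T$ be the set of endpoints of admissible paths of duration $T$, with arbitrary starting points. Define
\begin{equation}
\cR=\bigcap_{T>0}\cR_T,\qquad \ALG(\gamma,O)=\min_{q\in\cR}o\cdot q.
\end{equation}
For general $O$, $\ALG$ is the limit of these values as the spectrum is rounded to finer grids.
\end{definition}

\section{Quantum Neural Networks Have an Exact Training Threshold}

Formal versions of the next two theorems appear in Appendix~\ref{app:formal}, and all proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Training threshold, informal]\label{thm:main}
For every $\epsilon>0$, some stable polynomial-time algorithm reaches loss at most $\ALG+\epsilon$ with high probability. Every stable algorithm has loss at least $\ALG-\epsilon$ with high probability. For state preparation, and for spectra without outliers, the lower bound holds for all $L=o(\sqrt N/\log N)$.
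\end{theorem}

The algorithm performs Hessian descent on the relative entropy between a moving target and the current populations. Both halves of the theorem need the Hessian at points that depend on the gates, so its law at a fixed point is not enough.

\begin{theorem}[Tangent law, informal]
With high probability, at every $\theta\in\Theta$ and for every input, the spectrum of $H_w(\theta)$ is close to the law $\nu_{P,\sigma}$ with $R$-transform
\begin{equation}\label{eq:R}
R(z)=\sigma\sum_a\mu_a\tan(\alpha_a+\gamma\sigma z).
\end{equation}
The lower edge of this law is $\Lambda(P,\sigma)$.
\end{theorem}

In the random field model of \citet{a22}, the Hessian is a shifted sum of independent Wishart and Gaussian matrices. In the circuit itself, the ordering of the gates couples the two corresponding terms, and this coupling produces the tangent.

Expressivity plays no part in the threshold.

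\begin{theorem}[Global minimum]\label{thm:global}
For every $\gamma\in(0,1)$, $\min_{\theta\in\Theta}\ell(\theta)\to o_{\min}$ in probability.
\end{theorem}

\section{New Results in Landscape Theory From the Threshold}

The following corollaries are proved in Appendix~\ref{app:cons}.

\subsection{Projectors, State Preparation, and Local Hamiltonians}

\begin{corollary}[Projectors]\label{cor:proj}
Let $O\ne I$ be a projector with $\operatorname{rank}(O)/N\to r\in(0,1]$. If $\gamma\ge r$, then $\ALG=0$. If $\gamma<r$, then
\begin{equation}\label{eq:proj}
\ALG=\sin^2\Bigl(\arcsin\sqrt{r-y}-\frac\gamma y\sqrt{(r-y)(1-r+y)}\Bigr)>0,
\end{equation}
where $y$ is the positive root of $y^2=\gamma\bigl(2r(1-r)+(2r-1)y\bigr)$.
\end{corollary}

State preparation is the case $r=1$, where $y=\gamma$. The optimal fidelity is then $F(\gamma)$. For example, $F(1/4)\approx0.668$ and $F(1/2)\approx0.921$. At the two ends, $F(\gamma)\sim4\gamma$ and $1-F(\gamma)\sim\frac49(1-\gamma)^3$.

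\begin{corollary}[Concentrated spectra]\label{cor:conc}
If $\mu$ is a point mass, then $\ALG=\bar o-F(\gamma)(\bar o-o_{\min})$.
\end{corollary}

This applies to the energy per qubit of any Hamiltonian that is a sum of linearly many distinct Pauli terms with bounded coefficients. The optimal approximation ratio does not depend on the Hamiltonian.

\subsection{Non-Concentrated Spectra}

\begin{corollary}[General spectra]\label{cor:gen}
$\ALG=o_{\min}$ if and only if $\gamma\ge1-\mu(\{o_{\min}\})$. If $s_O>0$, then as $\gamma\to0$,
\begin{equation}
\ALG=\bar o-\sqrt{8\gamma}\,s_O+O(\gamma).
\end{equation}
\end{corollary}

A GUE observable, shifted to have ground energy zero, has $(4/5+o(1))N$ degrees of freedom. Yet stable training misses its ground energy for every $\gamma<1$. So in this model the degrees-of-freedom criterion, which \citet{a25} derived for concentrated spectra, does not extend to general ones.

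\subsection{Local Minima}

\begin{corollary}[Marginal stability]\label{cor:min}
In the setting of Corollary~\ref{cor:proj}, fix $\epsilon>0$. With high probability, no local minimum of $\ell$ lying in $\Theta$ has loss in $[\ALG+\epsilon,1-\epsilon]$. Moreover, at every point of $\Theta$ with loss at most $\ALG-\epsilon$, all but $o(N)$ Hessian eigenvalues exceed a positive constant.
\end{corollary}

\section{Conclusion}

The best loss that stable training can reach on a Haar-random QNN is determined by the parameter ratio and the spectrum of the objective. For projectors, it coincides with the loss at which local minima become possible, as the spin glass analogy in \citet{a25} suggested.

Our results assume Haar-random gates, one simple sector, a pure input, and exact expectation values. Our generators have extensive rank, whereas the derivative formulas of \citet{a25} use generators of rank one or two. Running times are polynomial in $N$, which is exponential in the number of qubits unless symmetry makes the sector small. The hardness theorem concerns stable algorithms, and we make no claim about all polynomial-time algorithms.

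\subsubsection*{Reproducibility Statement}

Appendix~\ref{app:prelim} lists the published results we use, and Appendix~\ref{app:formal} contains the formal statements. Appendices~\ref{app:cons} and~\ref{app:proofs} prove the corollaries and the theorems. Appendix~\ref{app:open} gives open questions, and Appendix~\ref{app:lemmas} proves two auxiliary lemmas.

\appendix

\section{Preliminaries for the Formal Results}\label{app:prelim}

We identify $\F^N$ with $\R^n$, with $\ip uv=\operatorname{Re}u^\dagger v$, using a basis adapted to the $\Pi_a$. The $B_j$ are then antisymmetric. We identify $P\in\R^m$ with the diagonal matrix $\sum_aP_a\Pi_a$. Unmarked norms are Euclidean or operator norms. Constants $c,C>0$ do not depend on $N$, and ``w.h.p.'' means with probability $1-o(1)$. By Schur's lemma, $\E B_j=0$ and $\E B_j^\dagger B_j=I$.

We use the following published results.
\begin{description}
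\item[(F1)] If $f$ is $L$-Lipschitz on $G^p$ for the $\ell^2$-sum of Frobenius metrics, then $\Pb(|f-\E f|\ge t)\le2e^{-cNt^2/L^2}$ under Haar measure \citep[Chapter~5]{meckes}. The same bound holds on the unit sphere.
\item[(F2)] Take independent normalized Gaussian orthogonal ensemble (GOE) matrices and a fixed number of coordinate projections that sum to $I$ and have positive limiting normalized ranks. For any self-adjoint polynomial in these matrices, the spectral measure converges in probability to a deterministic law. The extreme eigenvalues converge to the edges of its support (\citealp{fsw}; see also \citealp{cm}).
\item[(F3)] Independent matrices in $G$ with conjugation-invariant laws are asymptotically free \citep{cs}. In particular, if the normalized traces of $M_1$ and $M_2$ tend to zero in probability, then the expected normalized trace of $(M_2M_1)^h$ tends to zero for each $h\ge1$.
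\item[(F4)] The extreme singular values of an $n\times p$ matrix with independent $\mathcal N(0,1/n)$ entries tend to $1\pm\sqrt\gamma$ \citep{by}.
\item[(F5)] A compactly supported law has free cumulants $c_d$ when its $h$th moment is the sum, over noncrossing partitions of $h$ points, of $\prod_{\text{blocks }V}c_{|V|}$. With $R(z)=\sum_dc_dz^{d-1}$, the function $1/z+R(z)$ inverts its Cauchy transform near infinity \citep{ns}.
\end{description}

For a square matrix $M$, let $\tri(M)$ be the symmetric matrix that agrees with $M$ on and below the diagonal. For $X,Y\in\R^{n\times p}$, define
\begin{equation}
\sH(X,Y;P,\sigma)=X^\top PX+\sigma\tri(Y^\top X).
\end{equation}
Let $\sH^\circ$ be the same matrix after the rows of $X$ and $Y$ in levels with $\mu_a=0$ are deleted.

\section{Formal Statements of the Main Results}\label{app:formal}

Let $O$ be finite-level. Let $k_N=o(N)$ be the total rank of its levels with $\mu_a=0$, and put $D_N=\log N+\sqrt{k_N}$.

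\begin{theorem}[Gaussian tangent law]\label{thm:gauss}
Let $X,Y$ have independent $\mathcal N(0,1/n)$ entries. W.h.p., $\|\sH^\circ\|\le C(\|P\|_\infty+|\sigma|)$ for all $(P,\sigma)$. For each $P$ and $\sigma\ge0$, the spectral measure of $\sH^\circ$ converges in probability to a law $\nu_{P,\sigma}$, and
\[
\lambda_{\min}(\sH^\circ)\to\min\operatorname{supp}\nu_{P,\sigma}=\Lambda(P,\sigma).
\]
For $\sigma>0$, this law has the $R$-transform in Eq.~\eqref{eq:R}.
\end{theorem}

Since $\sH^\circ$ is linear in $(P,\sigma)$, the function $\Lambda$ is Lipschitz, concave, and positively homogeneous. Replacing $Y$ by $-Y$ shows that the limit of $\lambda_{\min}$ is even in $\sigma$. Hence $\Lambda$ is nonincreasing in $\sigma\ge0$. Together with (F4), this gives
\begin{equation}\label{eq:mono}
\Lambda(P',\sigma')\ge\Lambda(P,\sigma)+\kappa h\quad\text{if } P'\ge P+h,\ h\ge0,\ \sigma'\le\sigma,
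\qquad\kappa=(1-\sqrt\gamma)^2.
\end{equation}
Equation~\eqref{eq:Lambda} and the Lipschitz property also give
\begin{equation}\label{eq:basic}
\Lambda(P,\sigma)\le\mu\cdot P,\qquad\Lambda(0,1)\le-2\sqrt\gamma,\qquad
|\lambda(q,w)-\lambda(q',w)|\le C\|w\|_\infty\|q-q'\|_1^{1/2}.
\end{equation}
Admissible paths are uniformly Lipschitz. They are closed under uniform limits, as one sees by integrating Eq.~\eqref{eq:adm}. So $\cR$ is compact. It contains $\mu$, because the constant path at $\mu$ is admissible.

\begin{theorem}[Uniform Hessian law]\label{thm:unif}
There is a sequence $\epsilon_N\to0$ such that, w.h.p.\ over the gates, the following hold for all unit $\psi_0$, all $\theta\in\Theta$, and all $\|w\|_\infty\le1$. Here $(P,\sigma)$ is computed from $w$ and $q(\theta)$.
\begin{enumerate}
\item[(a)] The spectral measure of $H_w(\theta)$ is within L\'evy distance $\epsilon_N$ of $\nu_{P,\sigma}$.
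\item[(b)] $H_w(\theta)\succeq(\lambda(q(\theta),w)-\epsilon_N)I+\mathcal E$ for a symmetric $\mathcal E$ with $\|\mathcal E\|_{\rm F}\le CD_N$.
\item[(c)] $\|D\psi(\theta)\|\le C\sqrt{\log N}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Attainable populations]\label{thm:reach}\leavevmode
\begin{enumerate}
\item[(i)] If $L=o(\sqrt N/D_N)$, the output $\hat\theta$ of any $L$-stable algorithm satisfies $\operatorname{dist}(q(\hat\theta),\cR)\to0$ in probability.
\item[(ii)] For every $q^\star\in\cR$ and $\epsilon_0>0$, a stable algorithm achieves $\|q(\hat\theta)-q^\star\|_1\le\epsilon_0$ w.h.p. It uses one gradient and a number of population evaluations and Hessian--vector products that does not depend on $N$.
\end{enumerate}
\end{theorem}

This proves Theorem~\ref{thm:main} for finite-level $O$, including state preparation, where $k_N=1$. For general $O$, round the eigenvalues to a finite net of the limiting spectrum. Use cells that are neighborhoods of the net points and whose boundaries are not atoms of $\mu$. This gives finite-level $O^\eta$ with $\limsup_N\|O-O^\eta\|\le\eta$. Theorem~\ref{thm:reach} implies
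\[
|\ALG(\gamma,O^\eta)-\ALG(\gamma,O^{\eta'})|\le\eta+\eta'.
\]
So the limit defining $\ALG(\gamma,O)$ exists and is the threshold for $O$. If the limiting spectrum equals $\operatorname{supp}\mu$, every cell has positive mass and $D_N=\log N$. As an optimal loss, $\ALG$ is monotone in $O$ in the operator order.

\section{Proofs of the Consequences}\label{app:cons}

\begin{lemma}\label{lem:marg}
Fix $w$. Every minimizer $q$ of $w\cdot q$ on $\cR$ has $\lambda(q,w)\le0$. Also, some $q\in\cR$ has $\lambda(q,w)\ge0$.
\end{lemma}
\begin{proof}
By a diagonal argument, each $q\in\cR$ is the endpoint of an admissible path on $(-\infty,0]$. That path lies in $\cR$. If $\lambda(q,w)>0$, then $w\cdot q(t)$ is strictly increasing near $t=0$, so $q$ is not a minimizer.

If the second claim failed, we would have $\lambda(\cdot,w)\le-c$ near $\cR$. Starting from $\theta=0$, take $T/\delta$ of the steps in Lemma~\ref{lem:step} below, with constant weights $w$. Each iterate is the output of a stable algorithm, so its populations are near $\cR$ w.h.p. For small $\delta$, the value $w\cdot q$ then falls by at least $cT/2$. This is impossible for large $T$.
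\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:proj} and~\ref{cor:min}]
Write the loss as $E=\sin^2\vartheta\in(0,1)$, and take $w=o=(1,0)$. Then $\sigma=\sin\vartheta\cos\vartheta$ and $\alpha=(\pi/2-\vartheta,-\vartheta)$. With $\varphi=\vartheta+b$, the bracket in Eq.~\eqref{eq:Lambda} is
\[
\frac{r-\sin^2\varphi}{\sin\varphi\cos\varphi}-\frac{\gamma}{\varphi-\vartheta}.
\]
It can be nonnegative only if $\varphi<\arcsin\sqrt r$. Hence $\lambda(q,o)$ has the sign of $\vartheta_*-\vartheta$, where
\[
\vartheta_*=\max_{0\le\varphi<\arcsin\sqrt r}\Bigl[\varphi-\frac{\gamma\sin\varphi\cos\varphi}{r-\sin^2\varphi}\Bigr].
\]
In terms of $y=r-\sin^2\varphi$, the $\varphi$-derivative of this last bracket is $1-\gamma(2r(1-r)+(2r-1)y)/y^2$. As $\varphi$ grows, this decreases from $1-\gamma/r$ to $-\infty$. So $E_*=\sin^2\vartheta_*$ is zero if $\gamma\ge r$, and is given by Eq.~\eqref{eq:proj} otherwise.

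If $\gamma<r$, then at $E=0$ we have $\lambda(q,o)=(\sqrt r-\sqrt\gamma)^2>0$ by (F4). Thus $\lambda(q,o)>0$ whenever $E<E_*$, and Lemma~\ref{lem:marg} gives $\ALG\ge E_*$.

For $E_*<E<r$, we have $\lambda(q,o)<0$ and $\lambda(q,-o)\le E-r<0$. Every $w$ is an affine function of $o$, so the constant path at $q$ is admissible. Hence $\ALG\le E_*$.

Corollary~\ref{cor:min} follows from the sign of $\lambda(q,o)$ and Theorem~\ref{thm:unif}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conc}]
We may assume that $o_{\min}<\bar o$ and that $O$ is finite-level, with these two values among its levels. Let $\Pi$ be the projector of the level $\bar o$. Then $O\succeq o_{\min}+(\bar o-o_{\min})\Pi$, so Corollary~\ref{cor:proj} with $r=1$ gives the lower bound.

For the upper bound, note that $\lambda(q,w)$ does not depend on $w_a$ when $q_a=\mu_a=0$. So the constant paths of the previous proof, supported on the levels $\bar o$ and $o_{\min}$, remain admissible.
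\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Take $\eta>0$ such that $o_{\min}+\eta$ is not an atom of $\mu$, and let $\Pi$ project onto the eigenvalues above it. Then
\[
\eta\Pi-o(1)\preceq O-o_{\min}\preceq\eta+C\Pi.
\]
As $\eta\downarrow0$, the limiting rank fraction of $\Pi$ increases to $1-\mu(\{o_{\min}\})$. The first claim now follows from Corollary~\ref{cor:proj}. (If the rank fraction is zero, $\Pi$ already has loss $o(1)$ at $\theta=0$.)

For the expansion, it suffices to treat finite-level $O$ with constants depending only on bounds for $\|O\|$ and $1/s_O$. Put $g_a(x)=\sigma\tan(\alpha_a-\sigma x)$, so that
\[
\Lambda=\max_x\Bigl[\sum_a\mu_ag_a(x)-\gamma/x\Bigr],\qquad g_a(0)=P_a,\qquad g_a'=-\sigma^2-g_a^2.
\]
For bounded $(P,\sigma)$, the sum is decreasing and equals $\mu\cdot P-vx+O(x^2)$ near zero, where $v=\sigma^2+\sum_a\mu_aP_a^2$. Therefore $\Lambda\ge\mu\cdot P-C\sqrt\gamma$. When $v\ge c$, we have more precisely $\Lambda=\mu\cdot P-2\sqrt{\gamma v}+O(\gamma)$.

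The first estimate and Lemma~\ref{lem:marg} give $|w\cdot(q-\mu)|\le C\sqrt\gamma\|w\|_\infty$ for all $w$ and $q\in\cR$. For $w=o$, it follows that $v=2s_O^2+O(\sqrt\gamma)$ on $\cR$. Hence
\[
\lambda(q,o)=\bar o-o\cdot q-\sqrt{8\gamma}\,s_O+O(\gamma)\qquad(q\in\cR).
\]
The two parts of Lemma~\ref{lem:marg} now give the lower and upper bounds on $\ALG$.
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{The Gaussian Tangent Law}

We prove Theorem~\ref{thm:gauss} in three steps. Write $x_j,y_j$ for the columns of $X,Y$ after the deletion of rows.

\paragraph{Convergence without outliers.}
Split the column indices into $J$ consecutive blocks of nearly equal size. Obtain $\sH^{[J]}$ from $\sH^\circ$ by removing the diagonal blocks of $\tri(Y^\top X)$. For a unit vector $u$ supported in one block,
\[
u^\top\tri(Y^\top X)u=\sum_ju_j\Bigl\langle y_j,\,u_jx_j+2\sum_{k<j}u_kx_k\Bigr\rangle.
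\]
Given $X$, this is a centered Gaussian with variance at most $4\|X\|^2/n$. A $1/4$-net in each block then gives $\|\sH^\circ-\sH^{[J]}\|\le C|\sigma|/\sqrt J$ w.h.p. The case $J=1$ gives the stated norm bound.

Realize $X$ and $Y$, up to scale, as off-diagonal corners of two GOE matrices. Then $\sH^{[J]}$ is a polynomial in these and in coordinate projections. Apply (F2) to $CI_p-\sH^{[J]}$, padded with zeros, for large $C$. It shows that the spectral measure of $\sH^{[J]}$ converges to some $\nu^{[J]}$ and that its least eigenvalue converges to the lower edge of $\nu^{[J]}$.

By Weyl's inequality, the quantile functions of the $\nu^{[J]}$ are uniformly Cauchy. Their limit defines $\nu_{P,\sigma}$, and both convergence statements pass to $\sH^\circ$. The same inequality shows that the quantile function of $\nu_{P,\sigma}$ is Lipschitz in $(P,\sigma)$ in the supremum norm. We may therefore assume $\sigma>0$.

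\paragraph{Moments.}
For a row $i$ in level $a(i)$, put $z^i_j=(X_{ij},Y_{ij})^\top$. Then
\[
\sH^\circ_{jk}=\sum_i(z^i_j)^\top K_{a(i)}(j/p,k/p)\,z^i_k,\qquad
K_a(s,t)=\begin{pmatrix}P_a&\sigma1_{s<t}\\\sigma1_{s\ge t}&0\end{pmatrix}.
\]
The kernel $K_a$ defines a self-adjoint operator on $L^2([0,1];\R^2)$:
\[
K_a(f,g)(s)=\Bigl(P_a\int_0^1f+\sigma\int_s^1g,\ \ \sigma\int_0^sf\Bigr).
\]
Direct substitution shows that $(\cos\omega s,\sin\omega s)$ is an eigenfunction with eigenvalue $\sigma/\omega$ for each $\omega\in\Omega_a=\pi/2-\alpha_a+\pi\mathbb Z$. These functions form an orthonormal basis. Indeed, after identifying $\R^2$ with $\mathbb C$, they are a fixed unimodular function times the real orthonormal basis $\{e^{i\pi ks}\}_{k\in\mathbb Z}$.

Every eigenfunction has pointwise norm one. So for $d\ge2$, Parseval's identity shows that the kernel of $K_a^d$ satisfies
\begin{equation}\label{eq:flat}
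\Tr_{\R^2}K_a^d(t,t)=\sum_{\omega\in\Omega_a}(\sigma/\omega)^d=:\tau_{a,d}.
\end{equation}
The key point is that this does not depend on $t$. For $d=1$, the trace is $\tau_{a,1}=P_a$.

Now expand $\E\,p^{-1}\Tr(\sH^\circ)^h$ by Wick's formula. Each pairing of the $2h$ Gaussian factors identifies row and column indices, producing a connected bipartite graph with $h$ edges. If the graph has $v$ vertices, it contributes $O(N^{v-h-1})$, so only trees survive. As for Wishart matrices, these trees correspond bijectively to noncrossing partitions of the $h$ factors $\sH^\circ$, grouped by row vertex.

Root each tree at the first column index. Consider a row vertex of degree $d$, with parent at position $t_0\in[0,1]$ and children at $t_1,\dots,t_{d-1}$. In the limit, it contributes
\[
\gamma^{d-1}\sum_a\mu_a\Tr_{\R^2}\bigl[K_a(t_0,t_1)\cdots K_a(t_{d-1},t_0)\bigr],
\]
and all positions are integrated over $[0,1]$. Integrate from the leaves toward the root. By Eq.~\eqref{eq:flat}, each row vertex yields the constant $c_d=\gamma^{d-1}\sum_a\mu_a\tau_{a,d}$. By (F5), these are the free cumulants. The partial fraction expansion
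\[
\tan(\alpha_a+x)=\tan\alpha_a+\sum_{d\ge2}x^{d-1}\sum_{\omega\in\Omega_a}\omega^{-d}
\]
then gives Eq.~\eqref{eq:R}.

\paragraph{The edge.}
Let $\mathcal K(z)=1/z+R(z)$. Its first negative pole is $z_-=-(\alpha_{\min}+\pi/2)/(\gamma\sigma)$, and
\[
z^2\mathcal K'(z)=-1+\gamma\sigma^2\sum_a\mu_a\sum_{\omega\in\Omega_a}\frac{z^2}{(\omega-\gamma\sigma z)^2}.
\]
As $z$ decreases from $0$ to $z_-$, each summand with $\mu_a>0$ increases, and the right side runs from $-1$ to $+\infty$. So $\mathcal K$ has a unique critical point $z_*$ in $(z_-,0)$, which is its maximum there.

The Cauchy transform is the inverse of $\mathcal K$. It therefore continues analytically, with real values, along $(-\infty,\mathcal K(z_*))$, and its derivative diverges at $\mathcal K(z_*)$. By Stieltjes inversion, no such continuation can cross the lower edge of the support. By analyticity off the support, the derivative cannot diverge before that edge. Thus the edge is $\mathcal K(z_*)$. Substituting $b=-\gamma\sigma z$ gives Eq.~\eqref{eq:Lambda}.\qed

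\subsection{The Hessian at Every Point}

We prove Theorem~\ref{thm:unif}. Let $U_{>j}=e^{\theta_pB_p}\cdots e^{\theta_{j+1}B_{j+1}}$ and $\tilde B_j=U_{>j}B_jU_{>j}^{-1}$. For fixed $\theta$, the family $(\tilde B_j)$ has the same law as $(B_j)$, because $U_{>j}$ depends only on later gates. Differentiation gives
\[
\partial_j\psi=\tilde B_j\psi,\qquad\partial_j\partial_k\psi=\tilde B_j\tilde B_k\psi\quad(j\ge k).
\]
Since $\psi^\dagger P\psi=0$ and $\|P\psi\|=\sigma$, we can write $P\psi=-\sigma\phi$ with $(\psi,\phi)$ orthonormal over $\F$. Put $x_j=\tilde B_j\psi$ and $y_j=\tilde B_j\phi$. Subtracting a constant from $w$ does not change the Hessian, so for $j\ge k$,
\[
(H_w)_{jk}=\ip{x_j}{Px_k}+\ip{P\psi}{\tilde B_j\tilde B_k\psi}=\ip{x_j}{Px_k}+\sigma\ip{y_j}{x_k}.
\]
Thus $H_w(\theta)=\sH(X,Y;P,\sigma)$ exactly.

Call a pair $(X,Y)$ \emph{good} if $\|X\|,\|Y\|\le3$ and, for all $\|P\|_\infty\le2$ and $0\le\sigma\le2$, both limits in Theorem~\ref{thm:gauss} hold to accuracy $\epsilon'_N$. A Gaussian pair is good w.h.p.\ if $\epsilon'_N\to0$ slowly enough. This follows from that theorem, its norm bound, and a finite net of values of $(P,\sigma)$.

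Now fix $\theta$ and a \emph{deterministic} orthonormal pair $(\psi,\phi)$, and form $(X,Y)$ as above. Let $f$ be the Frobenius distance from $(X,Y)$ to the set of good pairs. Lemma~\ref{lem:couple}, applied to each gate, couples $(X,Y)$ to a Gaussian pair at expected squared distance $O(p/N)=O(1)$. So the median of $f$ is bounded. Moreover, $f$ is $O(1)$-Lipschitz in the independent Haar matrices $U_{>j}g_j$. By (F1), for any $C_1$ there is a $C_2$ such that
\[
\Pb\bigl(f>C_2\sqrt{\log N}\bigr)\le e^{-C_1N\log N}.
\]
The map $(\theta,\psi,\phi)\mapsto(X,Y)$ is deterministically $N^{O(1)}$-Lipschitz. Its domain has nets of any inverse polynomial mesh with $e^{O(N\log N)}$ points. A union bound therefore shows that, w.h.p., $f\le C\sqrt{\log N}$ for \emph{all} $(\theta,\psi,\phi)$. This includes the triples arising from any input and any $w$.

Let $(X',Y')$ be a good pair within this distance. Since $D\psi=X$, part (c) follows. Using $\|\tri(M)\|_{\rm F}\le\sqrt2\|M\|_{\rm F}$, we obtain
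\[
\|\sH(X,Y)-\sH(X',Y')\|_{\rm F}\le C\log N,\qquad\|\sH(X',Y')-\sH^\circ(X',Y')\|_{\rm F}\le C\sqrt{k_N}.
\]
This proves (b). Since $D_N=o(\sqrt N)$, the Hoffman--Wielandt inequality gives (a).\qed

\subsection{Hardness for Stable Algorithms}

We prove Theorem~\ref{thm:reach}(i). The compact sets $\cR_T$ decrease to $\cR$, so it suffices to show that $\operatorname{dist}(q(\hat\theta),\cR_T)\to0$ for each fixed $T$. Assume $L\ge1$, and choose $k$ with $L^2D_N^2\ll k\ll N$.

\paragraph{Generating the input with extra gates.}
Let $V(\eta)$, $\eta\in\R^k$, be an independent circuit of the same kind, and let $\psi'$ be an independent uniform state. Then $U(\theta)V(\eta)\psi'$ is a network with $p+k$ parameters and the same limiting ratio $\gamma$. Write $q(\eta,\theta)$ for its populations and $H_w$ for its Hessians. Theorem~\ref{thm:unif} applies to it with the same function $\lambda$.

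Let $\eta_t$ be an independent Brownian motion with covariance $tI/k$. Run the algorithm $\mathcal A$ on the circuit $U$ with input $\psi_0=V(\eta_T)\psi'$. This input is uniform and independent of $U$, so the output has the correct law. W.h.p., $\eta_t$ stays in the ball $\mathcal B$ of radius $2\sqrt T$ up to time $T$. We stop all processes if it leaves.

Condition on the seed, on $\psi'$, and on all the gates. We may assume that Theorem~\ref{thm:unif} holds for the enlarged network, that Lemma~\ref{lem:smooth} holds for $V$, and that $\mathcal A$ is $L$-Lipschitz.

\paragraph{A martingale in parameter space.}
Define $\Phi(\eta)=\mathcal A(V(\operatorname{proj}_{\mathcal B}\eta)\psi')$. This map is $CL$-Lipschitz. Put
\[
\Phi_t(\eta)=\E[\Phi(\eta_T)\mid\eta_t=\eta],\qquad Z_t=(\eta_t,\Phi_t(\eta_t)).
\]
Then $Z_t$ is a continuous martingale. It stays in the parameter box by convexity, and $q(Z_T)$ is the population vector of the output. For $t<T$, the map $\Phi_t$ is smooth and $CL$-Lipschitz. The covariation rate of $Z_t$ is
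\[
\Sigma_t=\frac1k\begin{pmatrix}I\\D\Phi_t\end{pmatrix}\begin{pmatrix}I\\D\Phi_t\end{pmatrix}^{\!\top},
\qquad\text{so}\qquad\Tr\Sigma_t\ge1,\qquad\|\Sigma_t\|\le\frac{CL^2}k=o(D_N^{-2}).
\]
It\^o's formula gives $q(Z_t)=\tilde q_t+M_t$, where $M$ is a martingale started at zero and
\[
w\cdot\frac{d\tilde q_t}{dt}=\Tr\bigl(H_w(Z_t)\Sigma_t\bigr).
\]
By Theorem~\ref{thm:unif}(c), the quadratic variation of $M$ is at most $CT\log N\sup_t\|\Sigma_t\|=o(1)$. Hence $\sup_t\|M_t\|\to0$ in probability.

\paragraph{The populations follow an admissible path.}
Change time to $s(t)=\int_0^t\Tr\Sigma_u\,du$, and note that $s(T)\ge T$. We have $\|\Sigma\|_{\rm F}^2\le\|\Sigma\|\Tr\Sigma$ and $\Tr\Sigma\ge1$. So Theorem~\ref{thm:unif}(b) gives, uniformly in time and in $\|w\|_\infty\le1$,
\[
w\cdot\frac{d\tilde q}{ds}=\frac{\Tr(H_w\Sigma)}{\Tr\Sigma}
\ge\lambda(q(Z),w)-\epsilon_N-CD_N\|\Sigma\|^{1/2}=\lambda(q(Z),w)-o(1).
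\]
In particular, $\tilde q$ is uniformly Lipschitz in $s$. Restrict it to the last $T$ units of $s$-time. By Arzel\`a--Ascoli, any sequence of such paths with errors tending to zero has a uniformly convergent subsequence. By continuity of $\lambda$, the limit is admissible. Therefore $\operatorname{dist}(q(Z_T),\cR_T)\to0$ in probability.\qed

\subsection{An Algorithm Attaining the Threshold}

We prove Theorem~\ref{thm:reach}(ii). Let $K\ge1$ be a constant bounding $\|H_w(\theta)\|$, and let $\xi$ be a fresh uniform unit vector in $\R^p$. A \emph{Hessian step} is
\begin{equation}\label{eq:step}
\theta^+=\theta+\sqrt\delta\,u,\qquad u=\frac{(2K-H_w(\theta))^d\xi}{\|(2K-H_w(\theta))^d\xi\|}.
\end{equation}

Suppose the starting point is a bounded Lipschitz function of $\psi_0$, and each $w$ is a bounded Lipschitz function of $q(\theta)$. Then any fixed number of Hessian steps defines a stable algorithm. Indeed, for every input and seed, the iterates stay in a ball of fixed radius, and we choose $K$ for that ball. On it, Lemma~\ref{lem:smooth} shows that $H_w$ is Lipschitz in $(\theta,\psi_0,w)$ in operator norm. Finally, the denominator in Eq.~\eqref{eq:step} is at least one.

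\begin{lemma}[One step]\label{lem:step}
Fix $R,W,K$ and $\delta\in(0,1)$. For a large enough constant $d$, and for $\|\theta\|\le R$ and $\|w\|_\infty\le W$ independent of $\xi$, w.h.p.
\begin{gather*}
w\cdot\bigl(q(\theta^+)-q(\theta)\bigr)\le\delta\lambda(q(\theta),w)+C\delta^{3/2},\\
\|q(\theta^+)-q(\theta)\|_1\le C\delta,\qquad\|\theta^+\|^2=\|\theta\|^2+\delta+o(1).
\end{gather*}
The constant $C$ does not depend on $\delta$ or $K$.
\end{lemma}
\begin{proof}
For bounded $v$ and $M$ independent of $\xi$, we have $\ip v\xi=o(1)$ and $\xi^\top M\xi=p^{-1}\Tr M+o(1)$ w.h.p. Hence $\ip u\theta$ and all $\ip u{\nabla q_a}$ are $o(1)$. By Theorem~\ref{thm:unif}(a),
\[
u^\top H_wu=\frac{\int x(2K-x)^{2d}\,d\nu_{P,\sigma}}{\int(2K-x)^{2d}\,d\nu_{P,\sigma}}+o(1).
\]
By compactness and continuity of the quantile functions, $\nu_{P,\sigma}([\Lambda,\Lambda+\sqrt\delta])$ is bounded below uniformly over bounded $(P,\sigma)$. So for large $d$ the ratio is at most $\Lambda+3\sqrt\delta$. A second-order Taylor expansion, with remainder bounded by Lemma~\ref{lem:smooth}, completes the proof.
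\end{proof}

The next lemma shows that such steps can catch up with any admissible path.

\begin{lemma}[Entropy contraction]\label{lem:kl}
Let $q^\star(t)$ be admissible, and let $\epsilon>0$ be small enough in terms of $m,\mu,\gamma$. For $q$ in the open simplex, put
\[
\bar q(t)=(1-\epsilon)q^\star(t)+\frac\epsilon m,\qquad\rho_a=\frac{\bar q_a(t)}{q_a},\qquad\Psi(t,q)=\sum_a\bar q_a\log\rho_a.
\]
Then $\nabla_q\Psi=-\rho$ and, for almost every $t$ and all such $q$,
\[
\partial_t\Psi+\lambda(q,-\rho)\le-\kappa\Psi+\epsilon^{1/3}.
\]
\end{lemma}
\begin{proof}
Under $q$, the vector $\rho$ has mean one and variance $\chi^2=\sum_a\bar q_a\rho_a-1$. So $\lambda(q,-\rho)=\Lambda(1-\rho,\chi)$.

Likewise $\lambda(\bar q,-\log\rho)=\Lambda(\Psi-\log\rho,\sigma')$, where
\[
\sigma'^2\le\sum_a\bar q_a\log^2\rho_a\le\sum_a\bar q_a(\rho_a+\rho_a^{-1}-2)=\chi^2.
\]
Since $-\log\rho\ge1-\rho$ and $\Psi\ge0$, Eq.~\eqref{eq:mono} gives
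\[
\lambda(\bar q,-\log\rho)\ge\lambda(q,-\rho)+\kappa\Psi.
\]
On the other hand, admissibility with $w=-\log\rho$ and Eq.~\eqref{eq:basic} give
\[
\partial_t\Psi=(1-\epsilon)\dot q^\star\cdot\log\rho\le-\lambda(\bar q,-\log\rho)+C\sqrt\epsilon\,\|\log\rho\|_\infty.
\]
Every $\rho_a$ is at least $\epsilon/m$. So if $\rho_{\max}=\max_a\rho_a\le\epsilon^{-2}$, the last two displays prove the claim.

Otherwise $\chi^2\ge\epsilon\rho_{\max}/m-1\ge\sqrt{\rho_{\max}}/m-1$. By Eqs.~\eqref{eq:mono} and~\eqref{eq:basic}, $\lambda(q,-\rho)\le\Lambda(1,\chi)\le C-2\sqrt\gamma\chi$. Meanwhile $\partial_t\Psi+\kappa\Psi\le C\log\rho_{\max}$. The sum of these bounds is negative for small $\epsilon$.
\end{proof}

\paragraph{Initialization.}
We first populate every level. Choose unit vectors $e_a$ in the range of $\Pi_a$, and let $e=\sum_ae_a$. For a small constant $s$, take one gradient step on $\ip e{\psi(\theta)}$ from zero:
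\[
\theta^{(0)}_j=s\ip e{B_j\psi_0}.
\]
By Lemma~\ref{lem:smooth}, this is a bounded linear function of $\psi_0$, and
\[
\ip{e_a}{\psi(\theta^{(0)})}=o(1)+s\sum_j\ip{e_a}{B_j\psi_0}\ip e{B_j\psi_0}+O(s^2).
\]
Given $\psi_0$, the summands are independent, with second moments $O(n^{-2})$ by (F1). The covariance of $B_j\psi_0$ has norm $O(1/n)$. By invariance, it equals $(1+o(1))I/n$ on the $\F$-orthogonal complement of $\psi_0$. W.h.p.\ each $e_a$ is within $o(1)$ of that complement, so the sum tends to $\gamma$.

For small $s$, we thus have $\|\theta^{(0)}\|\le1$ and $q_a(\theta^{(0)})\ge c_0=(s\gamma/2)^2$ for all $a$, w.h.p.

\paragraph{Tracking.}
Choose $T$ large, and an admissible path $q^\star(t)$ on $[0,T]$ that ends at $q^\star$. Choose $\epsilon$ as in Lemma~\ref{lem:kl}, with $2\epsilon^{1/3}\le\kappa$. Since $\bar q_a\ge\epsilon/m$, the bound $\Psi\le\log(1/c_0)+1$ forces all $q_a\ge q_{\min}$, for some $q_{\min}>0$.

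At step $i=0,\dots,T/\delta-1$, take a Hessian step with weights
\[
w_a=-\frac{\bar q_a(i\delta)}{\max\{q_a(\theta^{(i)}),q_{\min}\}}.
\]
Let $\Psi_i=\Psi(i\delta,q(\theta^{(i)}))$, so that $\Psi_0\le\log(1/c_0)$. Suppose inductively that $\Psi_i\le\log(1/c_0)+1$ and $\|\theta^{(i)}\|^2\le1+i\delta+o(1)$. Then $w=-\rho$, and Lemma~\ref{lem:step} applies with $R=\sqrt{T+2}$ and $W=1/q_{\min}$.

Expand $\Psi$ to first order in $q$, and integrate Lemma~\ref{lem:kl} over $[i\delta,(i+1)\delta]$ at fixed $q$. Both operations have error $O(\delta^2)$. We obtain
\[
\Psi_{i+1}\le(1-\kappa\delta)\Psi_i+\delta\epsilon^{1/3}+C\delta^{3/2},
\]
with $C$ independent of $\delta$. Choose $\delta$ so that $C\sqrt\delta\le\epsilon^{1/3}$, and then choose $K$ and $d$. The induction closes, and w.h.p.
\[
\Psi_{T/\delta}\le e^{-\kappa T}\log(1/c_0)+2\epsilon^{1/3}/\kappa.
\]
By Pinsker's inequality, $\|q(\hat\theta)-q^\star\|_1\le\sqrt{2\Psi_{T/\delta}}+2\epsilon$. This is below $\epsilon_0$ for large $T$ and small $\epsilon$.\qed

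\subsection{The Global Minimum}

We prove Theorem~\ref{thm:global} by a second moment bound boosted by concentration, an idea due to \citet{frieze}. Let $e$ be a ground state. Draw $\theta,\theta'$ independently and uniformly from $[0,N^{-1/4}]^p$. Put
\[
\Delta=\theta-\theta',\qquad M=U(\theta)U(\theta')^{-1},\qquad\zeta=\ip e{Me}.
\]

\paragraph{Traces of $M$.}
Given $\theta,\theta'$, the matrix $M$ has the law of $U(\Delta)$. Indeed, adding gate $j$ maps $M$ to $e^{\Delta_jB_j}(e^{\theta'_jB_j}Me^{-\theta'_jB_j})$. By conjugation invariance, the second factor has the law of $M$ and is independent of $B_j$.

A volume bound gives $\Pb(\|\Delta\|\le N^{1/8})\le(CN^{-1/8})^p$. For any other $\Delta$, split $U(\Delta)=M_2M_1$ so that each factor carries about half of $\|\Delta\|^2$. By Schur's lemma and Taylor expansion, $\E e^{\Delta_jB_j}$ is a scalar of modulus at most $1-\Delta_j^2/4$. So $\E M_1$ and $\E M_2$ tend to zero.

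The normalized traces of $M_1$, $M_2$, and $(M_2M_1)^h$ are $Ch\|\Delta\|/\sqrt N$-Lipschitz in the gates, and $\|\Delta\|\le CN^{1/4}$. By (F1) and (F3), for each $h\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq:traces}
\Pb\bigl(|\Tr M^h|>\epsilon n\bigr)\le e^{-\omega(n)},
\end{equation}
where $M$ is viewed as a real orthogonal matrix.

\paragraph{Overlaps.}
By conjugation invariance, $\zeta$ has the law of $\ip z{Mz}/\|z\|^2$ for an independent standard Gaussian $z$. For $0<t<1$, Markov's inequality gives
\[
\Pb_z\bigl(\ip z{Mz}\ge t\|z\|^2\bigr)\le\E_z\exp\Bigl(\frac{t(\ip z{Mz}-t\|z\|^2)}{1-t^2}\Bigr)=\frac{(1-t^2)^{n/2}}{\det(I-tM)}.
\]
We have $-\log\det(I-tM)=\sum_ht^h\Tr M^h/h$. Equation~\eqref{eq:traces} therefore gives $\Pb(\zeta\ge t)\le(1-t^2)^{n/2}e^{o(n)}$.

The overlap $\zeta_0$ of two independent uniform states satisfies $\Pb(\zeta_0\ge t)=(1-t^2)^{n/2}e^{o(n)}$. The tails are monotone and the exponent is continuous. So for each $t_1<1$,
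\begin{equation}\label{eq:dom}
\Pb(\zeta\ge t)\le e^{o(n)}\Pb(\zeta_0\ge t)\qquad\text{uniformly in }t\le t_1.
\end{equation}

\paragraph{Second moment.}
Fix $t_0\in(0,1)$. Let $v$ be the measure of the cap $\{\psi:\ip e\psi\ge t_0\}$, and let $S=\Pb_\theta(\ip e{U(\theta)\psi_0}\ge t_0)$. Given the gates, $S$ has mean $v$.

Let $\iota(t)$ be the measure of the intersection of two such caps whose centers have overlap $t$. This function is nondecreasing, and $\E\iota(\zeta_0)=v^2$. Choose $t_1$ with $1-t_1^2<(1-t_0^2)^2$. By Eq.~\eqref{eq:dom},
\[
\E S^2=\E\iota(\zeta)\le\E\iota(\min\{\zeta,t_1\})+\Pb(\zeta\ge t_1)\le e^{o(n)}v^2.
\]
By Markov's inequality and Cauchy--Schwarz, w.h.p.\ over the gates, $\Pb_{\psi_0}(S>0)\ge e^{-o(n)}$. The function $\psi_0\mapsto\max_\theta\ip e{U(\theta)\psi_0}$ is $1$-Lipschitz. By (F1), it is therefore at least $t_0-o(1)$ w.h.p. Letting $t_0\to1$ finishes the proof.\qed

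\section{Open Questions}\label{app:open}

We have solved the control problem in closed form only for projectors and concentrated spectra. A formula for the semicircle law would be of interest. We also do not know whether gradient descent on the original loss attains $\ALG$, or whether a changing objective is necessary for some spectra. Corollary~\ref{cor:min} restricts where local minima can lie but does not count them. Finally, our union bound uses concentration of Haar measure at speed $N\log N$, so approximate designs of low order would need a different argument.

\section{Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}[Gaussian coupling]\label{lem:couple}
Let $V\in\F^{N\times2}$ have orthonormal columns. Then $B_jV$ can be coupled to a matrix $\Gamma$ with independent $\mathcal N(0,1/n)$ real coordinates so that $\E\|B_jV-\Gamma\|_{\rm F}^2\le C/N$.
\end{lemma}
\begin{proof}
Write $B_jV=VS+Z$, where $S=V^\dagger B_jV$ and $V^\dagger Z=0$. Then $Z^\dagger Z=V^\dagger B_j^\dagger B_jV-S^\dagger S$. By (F1), $\E\|S\|_{\rm F}^2$ and $\E\|Z^\dagger Z-I\|_{\rm F}^2$ are $O(1/N)$.

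The law of $Z$ is invariant under the stabilizer of $V$ in $G$. So $Z=Q(Z^\dagger Z)^{1/2}$, with $Q$ a uniform orthonormal pair in $V^\perp$. Hence $\E\|B_jV-Q\|_{\rm F}^2\le C/N$. The same decomposition and bounds hold for $\Gamma$. Couple the two so that they share $Q$.
\end{proof}

\begin{lemma}[Smoothness]\label{lem:smooth}
Let $p\le n$. For each $R$ there is a $C_R$ such that, w.h.p., $\|D^hU(\theta)[u_1,\dots,u_h]\|\le C_R$ for all $\|\theta\|\le R$, all $h\le3$, and all unit vectors $u_i$.
\end{lemma}
\begin{proof}
Regard the $B_j$ as real antisymmetric matrices acting on $\mathbb C^n$, and extend $U$ to $z\in\mathbb C^p$ with $\|z\|\le R+3$. For a unit $v\in\mathbb C^n$ and $b_j=\operatorname{Im}z_j$,
\[
\|e^{z_jB_j}v\|^2=v^*e^{2ib_jB_j}v\le\exp\bigl(2b_j\,v^*(iB_j)v+Cb_j^2\bigr).
\]
The variable $v^*(iB_j)v$ is centered. By (F1), it is sub-Gaussian with variance proxy $C/N$. So $\E\|e^{z_jB_j}v\|^{2N}\le e^{CNb_j^2}$. Conditioning on one gate at a time gives $\E\|U(z)v\|^{2N}\le C^N$.

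The function $(z,v)\mapsto\|U(z)v\|^{2N}$ is subharmonic on $\mathbb C^{p+n}$. Apply the mean value inequality on unit balls. It shows that the supremum over $\|z\|\le R+1$ and $\|v\|\le1$ is at most $(R+3)^{2(p+n)}$ times the average over the ball of radius $R+3$. The supremum thus has expectation at most $C^N$.

By Markov's inequality, $\sup_{\|z\|\le R+1}\|U(z)\|$ is bounded w.h.p. Cauchy's estimates now bound the derivatives.
\end{proof}

The same bounds hold on a ball around any point $\theta^0$ that is independent of the gates. Indeed, $U(\theta^0+\theta)U(\theta^0)^{-1}$ is the circuit with generators $\tilde B_j$ evaluated at $\theta^0$, and these have the same law as the $B_j$. In particular, any fixed number of gradient steps of bounded size from $\theta^0$ is a stable algorithm.

\end{document}
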